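\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alg}{\textsc{Ledger}}

\title{The Price of Central Differential Privacy\\ in the Extensive-Form Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extensive-form bandit problem on a known game tree when a trusted server must keep the sequence of strategies that it issues $\ep$-differentially private, for $\ep\leq1$. Let $A$ be the learner's total number of actions and $T$ the number of trials. Against an oblivious adversary we obtain regret $\Ot(\sqrt{AT}+A/\ep)$ on every tree, which is optimal up to logarithmic factors in the worst case over trees with $A$ actions. Against an adaptive adversary we determine the minimax regret tree by tree, again up to logarithmic factors, provided that each of the learner's final actions can end in a loss of $0$ or of $1$. It is the smaller of $T$ and
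\[
\sqrt{AT}+\max_{k\geq1}\min\left\{\sqrt{N_kT/\ep}\,,\ \frac{N_k}{\ep}\left(\frac Tk\right)^{1/4}\right\},
\]
where $N_k$ is the largest number of final actions that $k$ reduced strategies can cover. Both upper bounds come from tunings of one algorithm, which uses $\Ot(A)$ arithmetic operations per trial, amortised. Neither bound depends on the height of the tree.
\end{abstract}

\section{Introduction}

A server coordinates a stream of users, each of whom takes the seat of the same player, the \emph{learner}, in an extensive-form game with perfect recall. An \emph{environment} fixes the behaviour of chance and of the other players. We write $\cS$ for the learner's reduced strategies, $A$ for its number of actions summed over all of its information sets (\emph{infosets}), and $\Lambda(\sigma,\mu)\in[0,1]$ for the loss of $\sigma\in\cS$ in the environment $\mu$. Trial $t\in[T]$ runs as follows:
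\begin{itemize}
\item An adversary picks an environment $\mu_t$ while the server picks $\sigma_t\in\cS$.
\item A new user plays $\sigma_t$ in $\mu_t$, and sees only its own trajectory and the loss $\ell_t:=\Lambda(\sigma_t,\mu_t)$.
\item The user reports to the server.
\end{itemize}
The server aims for small \emph{regret}:
\[
R:=\E\left[\sum_{t\in[T]}\ell_t-\min_{\sigma\in\cS}\sum_{t\in[T]}\Lambda(\sigma,\mu_t)\right].
\]

Without privacy the optimal dependence on $A$ and $T$ is $\sqrt{AT}$ \cite{bai,fiegel}. Pasteris, Savani and Turocy \cite{pst} brought privacy into the problem. They required every report to be $\ep$-\emph{locally} private and obtained regret $\Ot(\sqrt{A\ln(|\cS|)T}/\ep)$ against an oblivious adversary. The extra factor $\sqrt{\ln|\cS|}/\ep$ can be as large as $\sqrt A/\ep$, and on some trees it is unavoidable under local privacy \cite{richard}. They pointed out that nothing was known about \emph{central} privacy, where the server is trusted but the strategies that it hands out must not expose any user.

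We ask what central privacy costs, both against an oblivious adversary and against an adaptive one. The second case is the natural one for games, as it includes opponents that learn.

Against an oblivious adversary the whole multiplicative factor disappears, up to logarithms. Our algorithm \alg\ achieves, on every tree,
\[
R\in\Ot(\sqrt{AT}+A/\ep)\,.
\]

Against an adaptive adversary the cost depends on the shape of the tree. Call an action \emph{final} if no infoset of the learner follows it, and let $N_k$ be the largest number of final actions covered by $k$ reduced strategies. Define
\begin{equation}\label{psi}
\Psi:=\max_{k\geq1}\min\left\{\sqrt{N_kT/\ep}\,,\ \frac{N_k}{\ep}\left(\frac Tk\right)^{1/4}\right\}.
\end{equation}
A second tuning of \alg\ achieves $R\in\Ot(\sqrt{AT}+\Psi)$. We match this up to logarithmic factors and the trivial cap $T$, for all $T$ and $\ep\leq1$, on \emph{every} game whose final actions can each end in a loss of $0$ or of $1$. So the sequence $(N_k)$ determines the price of central privacy in such a game.

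Our results concern a weaker notion of privacy than that of \cite{pst}, and \alg\ is slower than their algorithm. We have not tried to optimise our logarithmic factors, which are large.

\subsection{Related Work}

Learning in extensive-form games from trajectories was studied without privacy in \cite{kozuno,bai,fiegel}. The work \cite{pst} is the only private treatment that we know of, and we adopt its model of the game. For one decision with $X$ contexts and $Y$ actions per context, \cite{richard} proved that local privacy forces regret $\Omega(\min\{T,X\sqrt{YT}/\ep\})$. Our oblivious bound for that tree is $\Ot(\sqrt{XYT}+XY/\ep)$.

Differential privacy is due to \cite{dmns}. For a single infoset, which is the adversarial bandit problem, \cite{tossou,agarwal} obtained $\Ot(\sqrt{AT}/\ep)$. The work \cite{art} improved this to $\Oh(\sqrt{AT/\ep})$ under central privacy against oblivious adversaries, and left adaptive adversaries open. Lower bounds of order $\sqrt{AT}+A/\ep$ for a single infoset appear in \cite{azize,jdp}. With full information, an additive cost of privacy was shown in \cite{agarwal}. The works \cite{afkt,liye} showed that adaptivity is costly for private prediction from a large number of experts. Our lower bound has a different source and applies with as few as two actions.

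\alg\ reads its data through the binary tree mechanism \cite{dnpr,css}. It splits regret over decision points in the manner of counterfactual regret and the performance difference lemma \cite{cfr,kakade}. Its fictitious payments serve the same purpose as the dilated bonuses of \cite{lww} and the confidence bonus of \textsc{Exp3.P} \cite{auer}. We remove the height of the tree using heavy paths \cite{sleator}; a centroid decomposition serves a similar end in \cite{maiti}. We bound the bias caused by adaptivity by an information quantity, as in \cite{russo}. The adversary in our lower bound behaves like the insider of \cite{kyle}, who acts on the gap between a hidden value and its public estimate.

\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$, and $\ind{P}$ for the indicator of $P$. A node counts as its own ancestor and descendant. The symbol $\Ot$ hides only absolute constants and powers of $\ln(AT)$.

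\section{The Game}

The learner sees the game as a finite rooted tree of \emph{infosets}, \emph{actions} and \emph{leaves}. The root is an infoset. Each infoset has at least two children, all of them actions. Each action has at least one child, and its children are infosets or leaves. Every leaf $w$ carries a loss $\lambda(w)\in[0,1]$. There are $A$ actions, and an action is \emph{final} if all of its children are leaves.

An \emph{environment} $\mu$ picks a child $\mu(a)$ of every action $a$. A node is \emph{reachable under $\mu$} if the path to it from the root agrees with $\mu$.

\subsection{Reduced Strategies}

We identify a \emph{reduced strategy} with the set $\sigma$ of actions that it may take. This set contains exactly one action of the root, exactly one action of each infoset whose parent is in $\sigma$, and nothing else. A \emph{reduced sub-strategy} at an infoset is defined likewise, with that infoset as the root.

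A pair $(\sigma,\mu)$ determines a path from the root to a leaf, whose loss is $\Lambda(\sigma,\mu)$. It will be convenient to use gains. Let $g^\mu(a):=1-\lambda(\mu(a))$ if $a$ is reachable under $\mu$ and $\mu(a)$ is a leaf, and $g^\mu(a):=0$ otherwise. Then
\[
1-\Lambda(\sigma,\mu)=\sum_{a\in\sigma}g^\mu(a)\,,
\]
and only the last action on the path can contribute to this sum.

The number $N_k$ is the largest number of final actions in a union of $k$ reduced strategies. It can be computed in polynomial time by a recursion that adds over the child infosets of an action, and that optimally splits the $k$ strategies among the actions of an infoset. Every non-final action is directly followed by at least two actions, so more than half of all actions are final. Hence $N_k=N_A>A/2$ for all $k\geq A$.

\section{The Problem and Results}

The server knows the tree, $T$ and $\ep\in(0,1]$, but need not know $\lambda$. After trial $t$ it receives the \emph{feedback} $(z_t,\ell_t)$, where $z_t$ is the last action taken. This action determines the user's trajectory.

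An \emph{oblivious} adversary fixes $\mu_1,\dots,\mu_T$ in advance. An \emph{adaptive} adversary chooses $\mu_t$ from $\sigma_1,\dots,\sigma_{t-1}$ and its own randomness. Both know the algorithm, but neither sees its internal state.

An algorithm is \emph{$\ep$-differentially private} if, whenever two sequences of environments differ on one trial, the probabilities of any given output $(\sigma_1,\dots,\sigma_T)$ under them differ by a factor of at most $\exp(\ep)$.

\begin{theorem}\label{upper}
For every game, $T\geq1$ and $\ep\in(0,1]$, both tunings of \alg\ are $\ep$-differentially private.
\begin{enumerate}
\item[(a)] The oblivious tuning has $R\in\Ot(\sqrt{AT}+A/\ep)$ against every oblivious adversary.
\item[(b)] The adaptive tuning has $R\in\Ot(\sqrt{AT}+\Psi)$ against every adaptive adversary.
\end{enumerate}
The factors hidden in (a) and (b) are $\Oh(\ln^{14}(AT))$. After a polynomial-time initialisation, \alg\ uses $\Ot(AT)$ arithmetic operations in total.
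\end{theorem}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Take any game in which every final action has a leaf of loss $0$ and a leaf of loss $1$, any $T\geq1$ and $\ep\in(0,1]$, and any $\ep$-differentially private algorithm.
\begin{enumerate}
\item[(a)] If the game has one infoset, some oblivious adversary forces $R\geq c\min\{T,\sqrt{AT}+A/\ep\}$.
\item[(b)] Whatever the tree, some adaptive adversary forces
\[
R\geq\frac{c}{\ln A}\min\{T,\sqrt{AT}+\Psi\}\,.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{upper} is proved in Appendix \ref{appup} and Theorem \ref{lower} in Appendix \ref{applow}. Theorem \ref{lower}(a) is essentially known \cite{azize,jdp} and is included for completeness. We do not claim that the oblivious bound is tight on every tree.

Two trees mark the extremes of $\Psi$. A single infoset has $N_k=\min\{k,A\}$, so
\[
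\Psi=\min\{\sqrt{AT/\ep},\,A^{3/4}T^{1/4}/\ep\}\,.
\]
If the learner observes one of $\Theta(A)$ contexts and then makes a binary choice, then $N_1\in\Theta(A)$ and $\Psi$ is of order $\min\{\sqrt{AT/\ep},\,AT^{1/4}/\ep\}$.

In general $N_k\leq\min\{A,kN_1\}$. Also $N_1\leq\log_2|\cS|$, since the final actions of a reduced strategy can be changed independently. Hence
\[
\Psi\leq A^{3/4}(T\log_2|\cS|)^{1/4}/\ep\,.
\]
The regret is therefore $\Ot(\sqrt{AT})$ once $T\geq A/\ep^2$ in the oblivious case, and once $T\geq A\log_2(|\cS|)/\ep^4$ in the adaptive case. The two cases separate on every game covered by Theorem \ref{lower}. At $T=\lceil A/\ep^2\rceil$ the minimax regret is $\Ot(A/\ep)$ against oblivious adversaries but $\tilde\Theta(A/\ep^{3/2})$ against adaptive ones.

\section{The Algorithm}

We start with an outline. The reduced strategies are encoded by a shallow circuit of binary choices. The probability used at each choice walks on a grid, and takes a step when a private counter shows that one option has gained enough on the other. There is a separate walker for each order of magnitude of the probability of reaching the choice. This keeps the sensitivity of every counter bounded despite importance weighting. A walker pays for its own regret in advance, by announcing a fictitious gain to the choices above it.

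The walkers react late, and this alone would cost regret of order $\sqrt{AT/\ep}$. To win it back, on half of the trials the server tilts its probabilities towards the counters' current balances, which it reads through a second, independent noise. The feedback from those trials is discarded.

We now give the details. If $T<A/\ep$ then \alg\ plays a fixed strategy, so assume $T\geq A/\ep$.

\paragraph{The circuit.}
A \emph{circuit} is a directed acyclic graph of \emph{gates}, all descending from a \emph{top} gate. The childless gates are the \emph{inputs}, one for each action. Every other gate is a \emph{join}, no two of whose children share a descendant, or a \emph{choice} $v$, with two children $v^0$ and $v^1$. A \emph{selection} picks one child of each choice. A gate is \emph{reached} if some path to it from the top agrees with the selection. Lemma \ref{circuit} constructs a circuit with these properties:
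\begin{itemize}
\item[(C1)] As the selection varies, the sets of inputs reached are exactly the members of $\cS$.
\item[(C2)] There are at most $A$ choices and $\Oh(A\ln A)$ edges. Every gate has at most $h:=\lceil\log_2A\rceil^2$ choices among its ancestors.
\item[(C3)] Whenever a choice is reached, so is some final action that descends from it.
\end{itemize}
The \emph{layer} of a choice $v$ is the largest number of choices on a path from the top to $v$. It lies in $[h]$.

A \emph{policy} $p$ selects $v^1$ with probability $p_v$, independently for each choice $v$. Let $x(u)$ be the probability that the gate $u$ is reached, and let $x(u\,|\,w)$ be the same probability when we start from $w$ in place of the top. Define
\[
\partial_v(u):=x(u\,|\,v^1)-x(u\,|\,v^0)\,.
\]

\paragraph{Parameters.}
Let $C$ be a sufficiently large absolute integer, and put
\begin{gather*}
L:=\lceil\log_2T\rceil+1,\qquad\rho:=\frac1{120h},\qquad K:=\frac{CL}{\rho},\qquad J:=2ChL,\\
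b:=\frac{8hL}{\ep}\ln(4AJKL^2T^2),\qquad B:=Lb,\qquad W_0:=\sqrt{T/A}+40B\,.
\end{gather*}
The \emph{oblivious tuning} sets $W_1:=0$ and $\bar U:=2JLAW_0$. The \emph{adaptive tuning} sets $W_1:=BT/\Psi$ and $\bar U:=2JLAW_0+3JLh\ep B\Psi$. For integers $i$ let
\[
m_i:=\tfrac12\exp(-\rho|i|),\qquad\pi_i:=\begin{cases}1-m_i&\text{if }i\geq0,\\ m_i&\text{if }i\leq0.\end{cases}
\]

\paragraph{Accounts.}
In what follows $0\leq j<J$ and $0\leq\kappa<L$. Each input $a$ has \emph{accounts} $(a,j)$ of \emph{width} $W_0$. Each choice $v$ has accounts $(v,j,\kappa)$, called \emph{walkers}, of width
\[
W_0+\min\{W_1,\,B2^{\kappa/4}\}\,.
\]
An account $\alpha$ of width $W_\alpha$ has a \emph{debt}, initially $4KW_\alpha$. A walker also has a \emph{position}, initially $0$, and a \emph{cell} $c=(\alpha,i)$ for each $|i|<K$. This cell has width $W_c:=W_\alpha$, \emph{scale} $s_c:=2^{-j}m_i$, and a \emph{balance} $r_c$ that is initially $0$.

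Let $x_t$ be the reach probabilities recorded on trial $t$ in step 1 below. The \emph{epoch} of a choice $v$ during trial $t$ is $\lfloor\log_2(1+\sum_{t'<t}x_{t'}(v))\rfloor$.

The current policy is defined from the top down. The policy above a gate $u$ determines $x(u)$. If $u$ is an input or a choice, its \emph{active} account is the one with $2^{-j}\leq x(u)<2^{1-j}$ and, for a choice, with $\kappa$ equal to its epoch. If the active walker $\alpha$ of $v$ is at position $i$ then $(\alpha,i)$ is the active cell of $v$ and $p_v:=\pi_i$. Since $x(u)\geq m_K^h$, the required $j$ is always below $J$.

\paragraph{Deposits.}
A \emph{deposit} of \emph{mass} $\beta\in[0,2]$ at a gate $u$ stands for a gain of $\beta/x(u)$ earned by reaching $u$. For every choice $v$, it adds
\[
\beta\,s_c\,\partial_v(u)/x(u)
\]
to the balance of the active cell $c$ of $v$.

\paragraph{Noisy balances.}
Each trial $t$ ends with one deposit that depends on the user. Let $\delta_{t,c}$ be the amount that it adds to the cell $c$. For $0\leq d<L$, the \emph{blocks of level $d$} are the non-empty sets $\{q2^d+1,\dots,(q+1)2^d\}\cap[T]$ with $q\geq0$. Blocks of different levels count as distinct. When a block $I$ ends, the server computes the two vectors
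\begin{equation}\label{release}
\sum_{t\in I}\delta_t+\zeta_I\qquad\text{and}\qquad\sum_{t\in I}\delta_t+\xi_I\,,
\end{equation}
where all coordinates of $\zeta_I$ and $\xi_I$ are independent Laplace variables of scale $8hL/\ep$.

The binary expansion of $t-1$ partitions $[t-1]$ into a family $\cD_t$ of blocks of distinct levels. All changes to balances other than the $\delta_t$ are made by the server itself. So during trial $t$ it can use \eqref{release} to compute
\[
\tilde r_c:=r_c+\sum_{I\in\cD_t}\zeta_{I,c}\qquad\text{and}\qquad r'_c:=r_c+\sum_{I\in\cD_t}\xi_{I,c}\,.
\]
It makes no other use of the feedback.

\paragraph{A trial.}
A gate is \emph{unsettled} if its active account has positive debt, or if it has an active cell $c$ with $|\tilde r_c|\geq\frac34W_c$. Trial $t$ has four steps.
\begin{enumerate}
\item While some gate is unsettled, take the first such gate $u$ in a fixed top-down order, and let $\alpha$ be its active account.
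\begin{itemize}
\item If $\alpha$ has positive debt, make a \emph{payment}: deposit the mass $\min\{1,\text{debt}\}$ at $u$ and reduce the debt by that amount.
\item Otherwise make a \emph{move}. Let $c=(\alpha,i)$ be the active cell and let $\varsigma$ be the sign of $\tilde r_c$. Subtract $\varsigma W_\alpha m_i/\max\{m_i,m_{i+\varsigma}\}$ from $r_c$, change the position to $i+\varsigma$, and add $\rho W_\alpha$ to the debt.
\end{itemize}
When the loop ends, record the current $p,x,r_c,r'_c$ as $p_t,x_t,r_{t,c},r'_{t,c}$.
\item Let $[t]_d$ be the first trial in the level-$d$ block that contains $t$. For each cell $c$ compute
\begin{equation}\label{ydef}
y'_{t,c}:=r'_{t,c}+\frac1{20L}\sum_{d=0}^{L-1}\left(r'_{t,c}-r'_{[t]_d,c}\right).
\end{equation}
\item Draw $\nu_t$, equal to $0$ with probability $1/2$ and otherwise uniform on $[h]$. Draw $\sigma_t$ from the policy $p_t$, except that each choice $v$ in layer $\nu_t$, with active cell $c$, uses the probability
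\[
p_{t,v}+\frac{s_c}{2x_t(v)}\operatorname{clip}_{[-1,1]}\left(\frac{y'_{t,c}}{W_c}\right).
\]
\item Deposit the mass $\beta_t:=2\ind{\nu_t=0}(1-\ell_t)$ at $z_t$, using the untilted policy $p_t$.
\end{enumerate}
The server \emph{gives up} if a move would take a walker to $\pm K$, or if the total number of payments and moves would exceed $50h(K\bar U+T)$. From then on it plays a fixed strategy and sets $\delta_t=0$.

\section{Proof Sketch}

Let $F$ be the total mass of all payments, and let $M$ be the number of moves, each weighted by its width. Let $U$ be the total width of the accounts that are ever active. The debt rules give
\begin{equation}\label{fees}
F\leq4KU+\rho M\,.
\end{equation}

The regret of the untilted policy splits into the regrets of individual walkers. A walker loses a little each time it crosses an edge of its grid and returns, and its payments cover this. After cancellation, the untilted policy has regret at most about $F$. The troublesome part of $F$ is $\rho M$, which can be linear in $T$.

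The tilt earns, in expectation, $\frac1{4h}\sum_cW_c^{-1}\sum_ty'_{t,c}\delta_{t,c}$. The main part of the inner sum is $\sum_tr_{t,c}\delta_{t,c}$, a discrete version of $\int r\,dr$. Each move lowers $r_c^2$ by a constant fraction of $W_c^2$, so the tilt earns an amount of order $M/h$. This cancels $\rho M$.

It remains to control the noise in the tilt. Against an oblivious adversary that noise is independent of every $\delta_t$, so it costs nothing. An adaptive adversary can learn about it, but only when the relevant choice is reached. To exploit what it learns it must move the balance within blocks, and the second term of \eqref{ydef} profits from such movement. If a walker of width $W$ is reached about $n$ times, the net damage is $\Oh(B^4n/W^3)$. Balancing this with the initial debt gives $W\approx Bn^{1/4}$. Only $\Oh(hN_k)$ choices can be reached $T/k$ times each, and this is where $\Psi$ comes from.

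For the lower bound we find about $N_k$ final actions that can be switched on and off freely within at most $k$ reduced strategies. We cut time into phases of length $\tau$, and in each phase give each of these actions a hidden sign. The bias of an action is proportional to its sign \emph{minus the sign's posterior mean given the strategies played}. Privacy keeps that mean small when the bias is of order $N_k/(\ep\tau)$. The learner can profit only by moving the posterior, so its gain in a phase grows like $\sqrt{k\tau}$ times the bias. The best fixed strategy collects about $\sqrt{\tau T}$ times the bias overall. Taking $\tau\approx\max\{\sqrt{kT},N_k/\ep\}$ gives the $k$-th term of $\Psi$.

\begin{thebibliography}{99}
\bibitem{agarwal} N. Agarwal and K. Singh. The price of differential privacy for online learning. ICML, 2017.
\bibitem{afkt} H. Asi, V. Feldman, T. Koren and K. Talwar. Private online prediction from experts: Separations and faster rates. COLT, 2023.
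\bibitem{art} H. Asi, V. Raman and K. Talwar. Faster rates for private adversarial bandits. arXiv:2505.21790, 2025.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
\bibitem{azize} A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. NeurIPS, 2022.
\bibitem{bai} Y. Bai, C. Jin, S. Mei and T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.
\bibitem{css} T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
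\bibitem{fiegel} C. Fiegel, P. M\'enard, T. Kozuno, R. Munos, V. Perchet and M. Valko. Adapting to game trees in zero-sum imperfect information games. ICML, 2023.
\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\bibitem{kozuno} T. Kozuno, P. M\'enard, R. Munos and M. Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279, 2021.
\bibitem{kyle} A. Kyle. Continuous auctions and insider trading. Econometrica, 1985.
\bibitem{liye} B. Li and P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
\bibitem{lww} H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
\bibitem{maiti} A. Maiti, Z. Fan, K. Jamieson, L. Ratliff and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.
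\bibitem{pst} S. Pasteris, R. Savani and T. Turocy. Differential privacy in the extensive-form bandit problem. arXiv:2605.05266, 2026.
\bibitem{jdp} The price of joint differential privacy in bandits. arXiv:2612.44592.
\bibitem{richard} H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.
\bibitem{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{sleator} D. Sleator and R. Tarjan. A data structure for dynamic trees. Journal of Computer and System Sciences, 1983.
\bibitem{tossou} A. Tossou and C. Dimitrakakis. Achieving privacy in the adversarial multi-armed bandit. AAAI, 2017.
\bibitem{cfr} M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.
\end{thebibliography}

\appendix

\section{Analysis}\label{appup}

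This appendix proves Theorem \ref{upper}. Taking $k=A$ in \eqref{psi} shows that $\Psi\geq\frac12\min\{T,A/\ep\}$ when $T\geq A$. Also $\sqrt{AT}\geq T$ when $T\leq A$. So both regret bounds are trivial if $T<A/\ep$. From now on $T\geq A/\ep$, which gives
\begin{equation}\label{psirange}
A/(2\ep)\leq\Psi\leq\sqrt{AT/\ep}\leq T\,.
\end{equation}
We have $h\leq L^2$, $K,J\in\Oh(L^3)$ and $\ep B\in\Oh(L^5)$. We write $g_t:=g^{\mu_t}$.

\begin{lemma}\label{circuit}
A circuit satisfying (C1)--(C3) can be built in polynomial time.
\end{lemma}

\begin{proof}
The \emph{size} of an infoset is the number of actions below it. Given an infoset $v_1$, we recursively build a gate that yields exactly the reduced sub-strategies at $v_1$.

While $v_i$ has infosets as grandchildren, let $v_{i+1}$ be a largest one and let $a_i$ be its parent. This gives a path $v_1,\dots,v_n$. Every other infoset that is a grandchild of some $v_i$ has at most half the size of $v_1$. Build gates for these off-path infosets recursively. For each action $a$ of $v_1,\dots,v_n$, let $H(a)$ be the join of the input $a$ with the gates of its off-path child infosets.

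Call the actions of $v_1,\dots,v_n$ other than $a_1,\dots,a_{n-1}$ the \emph{exits}. List them by depth as $e_1,\dots,e_q$, and let $e_l$ belong to $v_{d(l)}$. Note that $d(1)=1$. A reduced sub-strategy at $v_1$ contains exactly one exit $e_l$. Those that contain $e_l$ are precisely the unions of one set yielded by each of $H(a_1),\dots,H(a_{d(l)-1}),H(e_l)$.

Halve the interval $[1,q]$ repeatedly. Put $G_{[l,l]}:=H(e_l)$. If $[l,l']$ is split into $[l,w]$ and $[w+1,l']$, let $G_{[l,l']}$ be a choice between $G_{[l,w]}$ and the join of
\[
G_{[w+1,l']}\quad\text{with all }H(a_i)\text{ for }d(l)\leq i<d(w+1)\,.
\]
By induction, $G_{[l,l']}$ picks some $f\in[l,l']$ and reaches $H(e_f)$ together with all $H(a_i)$ for $d(l)\leq i<d(f)$. The only gates $H(\cdot)$ below it are the $H(e_f)$ with $f\in[l,l']$ and the $H(a_i)$ with $d(l)\leq i<d(l')$. Hence the children of each join share no descendant, and $G_{[1,q]}$ is the required gate. This proves (C1). Whenever the gate of an exit is reached, so is a final action below it, which gives (C3).

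The intervals at one depth of the halving have disjoint ranges $[d(l),d(l'))$. So each $H(a)$ lies below at most $\lceil\log_2q\rceil$ of the new choices. This stage creates $q-1$ choices and $\Oh(q\ln q)$ edges, apart from those leaving the gates $H(a)$. Each action is an exit at most once, and the recursion has depth at most $\log_2A$. This gives (C2).
\end{proof}

\begin{lemma}\label{identities}
For every choice $v$ and gate $u$,
\begin{equation}\label{sens}
x(v)\,p_v\,\partial_v(u)\leq x(u)\qquad\text{and}\qquad-x(v)(1-p_v)\,\partial_v(u)\leq x(u)\,.
\end{equation}
If $p'$ is another policy, possibly deterministic, with reach probabilities $x'$, then
\begin{equation}\label{pdl}
x'(u)-x(u)=\sum_vx'(v)(p'_v-p_v)\,\partial_v(u)\,.
\end{equation}
A deposit of mass $\beta$ at $u$ changes at most $h$ balances, all at proper ancestors of $u$, and each by at most $\beta$.
\end{lemma}

\begin{proof}
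Two different paths to $u$ cannot part at a join, so they cannot agree with the same selection. Hence $x(u)$ is the sum, over paths from the top to $u$, of the product of the selection probabilities along the path.

Keeping only the paths through $v$ and then $v^1$ gives $x(v)p_vx(u\,|\,v^1)\leq x(u)$. The same holds for $v^0$ with $1-p_v$, and \eqref{sens} follows. For \eqref{pdl}, apply
\[
\prod_iw'_i-\prod_iw_i=\sum_i\Big(\prod_{l<i}w'_l\Big)(w'_i-w_i)\Big(\prod_{l>i}w_l\Big)
\]
to each path, and group the terms by the choice at which the difference is taken.

Finally, $\partial_v(u)=0$ unless $v$ is a proper ancestor of $u$, and the active cell of $v$ has $s_c\leq x(v)\min\{p_v,1-p_v\}$. So the last claim follows from \eqref{sens} and (C2).
\end{proof}

\begin{lemma}\label{privacy}
\alg\ is $\ep$-differentially private.
\end{lemma}

\begin{proof}
Consider the transcript made up of all $\nu_t$, all $\sigma_t$ and all the vectors \eqref{release}. The policies, payments, moves and the decision to give up are functions of the earlier transcript. So the density of the transcript is a product of sampling probabilities, which do not involve the environments, and Laplace densities.

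For a fixed transcript, $\delta_t$ depends on the environments only through $\mu_t$, and $\|\delta_t\|_1\leq2h$ by Lemma \ref{identities}. Changing $\mu_t$ therefore shifts the centres of at most $2L$ Laplace vectors, each by at most $4h$ in $\ell_1$ norm. The density changes by a factor of at most $\exp(2L\cdot4h\cdot\ep/(8hL))=\exp(\ep)$.
\end{proof}

Imagine that all of the noise is drawn at the start. There are at most $4AJKL^2T$ noise variables. Let $\mathcal E$ be the event that all of them lie in $[-b,b]$. By a union bound $\Pp[\mathcal E]\geq1-1/T$, so the complement contributes at most $1$ to $R$.

\emph{For the rest of the regret analysis we condition on $\mathcal E$.} The noise variables remain independent and symmetric, and $|\tilde r_c-r_c|$ and $|r'_c-r_c|$ are at most $B$.

\begin{lemma}\label{balance}
Every cell $c$ always has $|r_c|\leq0.8W_c$. Just before a move from $c$ in the direction $\varsigma$ we have $\varsigma r_c\geq0.7W_c$. Just after it we have $-0.3W_c\leq\varsigma r_c\leq0$.
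\end{lemma}

\begin{proof}
We have $2\leq B\leq W_c/40$. Because step 1 works from the top down, a deposit only changes the cells of settled gates. Such a cell ends with $|r_c|\leq0.75W_c+B+2\leq0.8W_c$. A move requires $\varsigma r_c\geq0.75W_c-B\geq0.7W_c$. It lowers $\varsigma r_c$, which is at most $0.8W_c$ by induction, by an amount between $\exp(-\rho)W_c>0.8W_c$ and $W_c$.
\end{proof}

Recall that $F$ is the total mass of the payments, $M$ is the sum of the widths of the moves, and $U$ is the total width of the accounts that have been active.

\begin{lemma}\label{width}
At all times $U\leq\bar U$.
\end{lemma}

\begin{proof}
Let $n_\kappa$ be the number of choices that have entered epoch $\kappa$. Then
\[
U\leq2JLAW_0+J\sum_{\kappa=0}^{L-1}n_\kappa\min\{W_1,B2^{\kappa/4}\}\,.
\]
This settles the oblivious tuning. For the adaptive tuning, fix $\kappa$ with $n_\kappa>0$, so that $2^\kappa\leq T$. Put $k:=\lceil T/2^{\kappa-1}\rceil\leq3T/2^\kappa$.

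We claim that $n_\kappa\leq2hN_k$. If $\kappa=0$ then $k\geq A$ and $n_0\leq A\leq2N_k$. If $\kappa\geq1$ then each counted choice $v$ has $\sum_tx_t(v)\geq2^{\kappa-1}$ over the completed trials. Pick a completed trial $t$ uniformly and draw a selection from $p_t$. This reaches $v$ with probability at least $1/k$. So $k$ independent repetitions reach at least $n_\kappa/2$ distinct choices in expectation. But they reach at most $N_k$ final actions, and hence at most $hN_k$ choices by (C2) and (C3). This proves the claim.

By \eqref{psi}, either $N_kT/\Psi\leq\ep\Psi$ or $N_k(T/k)^{1/4}\leq\ep\Psi$. Hence
\[
n_\kappa\min\{W_1,B2^{\kappa/4}\}\leq2hBN_k\min\{T/\Psi,(3T/k)^{1/4}\}\leq3h\ep B\Psi\,.
\]
Summing over $\kappa$ gives the result.
\end{proof}

\begin{lemma}\label{nohalt}
On $\mathcal E$ the server never gives up. Whether or not $\mathcal E$ holds, it uses $\Ot(AT)$ arithmetic operations after initialisation.
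\end{lemma}

\begin{proof}
Consider any moment before the server gives up. A deposit of mass $\beta$ raises $\sum_c|r_c|$ by at most $h\beta$. By Lemma \ref{balance}, a move lowers this sum by at least $0.4$ times its width. So $M\leq2.5h(2T+F)$. With \eqref{fees} and Lemma \ref{width} this gives $F\leq4K\bar U+(2T+F)/48$, and so $F\leq8K\bar U+T$.

There are at most $M$ moves and at most $F$ payments of mass $1$. Every other payment clears a debt, so there are at most $M+U$ of those. The total is at most $49hK\bar U+16hT$, so the limit is never reached.

Suppose that a walker is about to move from $i=K-1$ to $K$, and let $c$ be its active cell. By Lemma \ref{balance}, the positive increments of $c$ total at least $0.4W_c>1$. Since $\pi_i\geq1/2$, \eqref{sens} shows that a deposit of mass $\beta$ adds at most $2m_i\beta$ to $r_c$. Therefore
\[
1<2m_{K-1}(2T+F)\leq\exp(1-CL)\,(3T+8K\bar U)\,.
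\]
By \eqref{psirange} the last bracket is at most $(CL)^{\Oh(1)}T$, and $T\leq2^L$. This is a contradiction when $C$ is a large enough absolute constant. The position $-K$ is symmetric.

The limit on payments and moves is $\Ot(T)$. Each of these, and each trial, needs a constant number of passes over the circuit and polylogarithmic work per cell. There are $\Ot(A)$ edges and cells.
\end{proof}

The \emph{credit} of an account at the gate $u$ is the sum of $\beta/x(u)$ over its payments. An account with index $j$ earns credit at least $2^{j-1}$ per unit of mass. For a walker $\alpha$, let $S_i$ be the sum of all amounts added by deposits to its cell $(\alpha,i)$.

\begin{lemma}\label{local}
For every walker $\alpha=(v,j,\kappa)$ and each $p^*\in\{0,1\}$, the credit of $\alpha$ is at least
\[
R_\alpha(p^*):=\sum_i(p^*-\pi_i)\frac{S_i}{2^{-j}m_i}\,.
\]
\end{lemma}

\begin{proof}
By symmetry take $p^*=1$, and write $W:=W_\alpha$. We may assume that some deposit changes a cell of $\alpha$. Consider the moment just after the last one, when $R_\alpha(1)$ already has its final value. Let $n$ be the number of moves of $\alpha$ so far, $i^*$ its position and $r_i$ its balances. The walker has no debt at this moment, so its credit is at least $2^jW(2K+\rho n/2)$.

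Each $S_i$ is $r_i$ plus the amounts subtracted by moves from $i$. So $2^{-j}R_\alpha(1)$ is the sum of a term $(1-\pi_i)r_i/m_i$ for each cell, and a term
\[
\frac{\varsigma W(1-\pi_i)}{\max\{m_i,m_{i+\varsigma}\}}
\]
for each move from $i$ to $i+\varsigma$.

Pair up opposite crossings of each edge $\{i,i+1\}$. A pair contributes
\[
\frac{W(\pi_{i+1}-\pi_i)}{\max\{m_i,m_{i+1}\}}=W(1-\exp(-\rho))\leq\rho W\,,
\]
and there are at most $n/2$ pairs. The unpaired moves form the direct path from $0$ to $i^*$. We group the term of cell $i$ with the unpaired crossing of $\{i,i+1\}$, if there is one.
\begin{itemize}
\item If $0\leq i<K$ then $1-\pi_i=m_i$, so the group contributes at most $0.8W+W$.
\item If $i<0$ and $i<i^*$ then there is no unpaired crossing. The cell is either unvisited or was last left upwards. So $r_i\leq0$ by Lemma \ref{balance}, and the contribution is at most $0$.
\item If $i^*\leq i<0$ then the contribution is at most $0.8W\frac{1-m_i}{m_i}-W\frac{1-m_{i+1}}{m_{i+1}}$. The first fraction is at most $\exp(\rho)(1+\rho)\leq1.25$ times the second, so this is at most $0$.
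\end{itemize}
Hence $R_\alpha(1)\leq2^jW(1.8K+\rho n/2)$.
\end{proof}

\begin{lemma}\label{comparator}
We have
\[
\E\left[\max_{\sigma\in\cS}\sum_t\sum_{a\in\sigma}g_t(a)\right]\leq\E\left[\sum_t\beta_t+F\right]+\frac T{W_0}+1\,.
\]
\end{lemma}

\begin{proof}
Let $\hat g_t(a):=\ind{z_t=a}\beta_t/x_t(a)$. Let $P(u)$ be the total credit of the accounts at $u$, which is $0$ for a join. Fix $\sigma\in\cS$ and a deterministic policy $p^*$ that yields it, with reach indicators $x^*$. For each deposit $(u,\beta)$, apply \eqref{pdl} to $p^*$ and the policy current at that time, and multiply by $\beta/x(u)$. Summing over all deposits gives
\[
\sum_{a\in\sigma}\sum_t\hat g_t(a)+\sum_ux^*(u)P(u)-\sum_t\beta_t-F=\sum_vx^*(v)\sum_{\alpha\text{ at }v}R_\alpha(p^*_v)\,.
\]
By Lemma \ref{local} the right side is at most $\sum_vx^*(v)P(v)$, summed over choices. So for every $\sigma$,
\begin{equation}\label{cancel}
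\sum_{a\in\sigma}\Big(P(a)+\sum_t\hat g_t(a)\Big)\leq\sum_t\beta_t+F\,.
\end{equation}

Put $\gamma:=1/W_0$ and fix an account $(a,j)$. Let $X_t:=2^{-j-1}\hat g_t(a)$ if this account is active at the end of step 1 of trial $t$, and $X_t:=0$ otherwise. Then $X_t\in[0,1]$. Write $\E_t$ for expectation given all of the noise, the earlier trials and $\mu_t$, and note that $\E_t\hat g_t(a)=g_t(a)$. Convexity gives
\[
\E_t\exp(-\gamma X_t)\leq\exp(-\gamma(1-\gamma)\E_tX_t)\,.
\]
By Markov's inequality for the resulting supermartingale,
\[
2^{j+1}\sum_t\big((1-\gamma)\E_tX_t-X_t\big)\leq2^{j+1}KW_0
\]
with probability at least $1-\exp(-K)$. If the account is active at the end of some step 1 then it has paid in full, so its credit is at least $2^{j+1}KW_0$. Otherwise the left side is $0$.

We have $AJ\exp(-K)\leq1/T$ for large $C$. Summing over $j$, with probability at least $1-1/T$ every action satisfies
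\[
(1-\gamma)\sum_tg_t(a)\leq P(a)+\sum_t\hat g_t(a)\,.
\]
The result follows from \eqref{cancel}, as no strategy gains more than $T$.
\end{proof}

Let $y_{t,c}$ be given by \eqref{ydef} with $r$ in place of $r'$. By Lemma \ref{balance}, both $|y_{t,c}|$ and $|y'_{t,c}|$ are at most $1.1(0.8W_c+B)\leq W_c$. So the clipping has no effect.

\begin{lemma}\label{learner}
We have
\[
\E\left[\sum_t(1-\ell_t)\right]=\E\left[\sum_t\beta_t+\frac1{4h}\sum_c\frac1{W_c}\sum_ty'_{t,c}\delta_{t,c}\right].
\]
\end{lemma}

\begin{proof}
When $\nu_t=0$ the strategy is drawn from $p_t$. So $\E_t\beta_t=\sum_ax_t(a)g_t(a)$, and the active cell $c$ of $v$ has $\E_t\delta_{t,c}=s_c\sum_a\partial_v(a)g_t(a)$. Inactive cells have $\delta_{t,c}=0$.

Tilting one layer does not change the reach probabilities of the choices in that layer. Each layer is tilted with probability $1/(2h)$. So, with $c$ denoting the active cell of $v$, \eqref{pdl} gives
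\[
\E_t[1-\ell_t]=\sum_ax_t(a)g_t(a)+\frac1{2h}\sum_v\frac{s_c\,y'_{t,c}}{2W_c}\sum_a\partial_v(a)g_t(a)\,.
\]
Substitute the two identities and sum over $t$.
\end{proof}

We next describe the noise in the tilt. For a block $I$, let $I^+$ be the next block of the same level. Let $\cD:=\bigcup_{t\in[T]}\cD_t$. A block $I\in\cD$ belongs to $\cD_t$ exactly when $t\in I^+$. Also, $\cD_{[t]_d}$ consists of the members of $\cD_t$ of level at least $d$. Hence
\begin{equation}\label{noise}
y'_{t,c}-y_{t,c}=\sum_{I\in\cD_t}\chi_I\,\xi_{I,c}\,,
\end{equation}
where $\chi_I\in[1,2]$ depends only on the level of $I$. In particular $|y'_{t,c}-y_{t,c}|\leq2B$.

Put $r_{T+1,c}:=r_{T,c}+\delta_{T,c}$. For a block $I=\{t_0,\dots,t_1\}$ put $\Delta_{I,c}:=r_{t_1+1,c}-r_{t_0,c}$. Define
\begin{gather*}
Z_c:=\sum_{\text{blocks }I}\Delta_{I,c}^2\,,\qquad X_c:=\sum_{I\in\cD}\chi_I\,\xi_{I,c}\,\Delta_{I^+,c}\,,\\
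Y_c:=\max\left\{X_c+\frac{Z_c}{40L}\,,\ -2B\sum_t|\delta_{t,c}|\right\}.
\end{gather*}
Let $M_c$ be the number of moves from $c$. Let $V_c$ be the total absolute change that payments make to $r_c$, and let $Q_c:=\sum_t\delta_{t,c}^2$.

\begin{lemma}\label{profit}
For every cell $c$,
\[
\sum_ty'_{t,c}\delta_{t,c}\geq\frac{W_c^2M_c}{20}-2W_cV_c-Q_c+Y_c\,.
\]
\end{lemma}

\begin{proof}
We drop the subscript $c$, except on $M_c$. Follow $r^2$ from its initial value $0$. The user's deposit on trial $t$ adds $2r_t\delta_t+\delta_t^2$. Payments add at most $2WV$ in total. By Lemma \ref{balance}, each move removes at least $0.4W^2$. The final value is non-negative, so
\[
\sum_tr_t\delta_t\geq0.2W^2M_c-WV-Q/2\,.
\]

Write $r_{t+1}=r_t+\delta_t+\omega_t$, and note that $\Omega:=\sum_t|\omega_t|\leq WM_c+V$. Now follow $(r-r_{t_0})^2$ through a block $I$ that starts at $t_0$. Since $|r-r_{t_0}|\leq2W$ throughout,
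\[
\Delta_I^2\leq\sum_{t\in I}\left(2(r_t-r_{t_0})\delta_t+\delta_t^2+4W|\omega_t|\right).
\]
Summing over the blocks of all $L$ levels gives
\[
\sum_d\sum_t(r_t-r_{[t]_d})\delta_t\geq Z/2-L(Q/2+2W\Omega)\,.
\]
Combining the two estimates,
\[
\sum_ty_t\delta_t\geq0.1W^2M_c-1.1WV-Q+\frac Z{40L}\,.
\]

It remains to add $\sum_t(y'_t-y_t)\delta_t$. This sum is at least $-2B\sum_t|\delta_t|$. By \eqref{noise} it also equals $X-\sum_t(y'_t-y_t)\omega_t$, which is at least $X-2B\Omega\geq X-0.05W\Omega$. These two bounds give the two entries of $Y$.
\end{proof}

\begin{lemma}\label{information}
Let $\Theta:=\frac1{4h}\sum_c\E[Y_c]/W_c$. Against an oblivious adversary, $\Theta\geq0$. With the adaptive tuning, against an adaptive adversary, $\Theta\geq-40\bar U-\Psi$.
\end{lemma}

\begin{proof}
The variables $\xi$ affect $\sigma_t$ only when $\nu_t\neq0$, and then $\beta_t=0$. So if the environments are fixed, all balances are independent of $\xi$. Hence $\E[Y_c]\geq\E[X_c]=0$.

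Now consider the adaptive case. Since $\sum_{c,t}|\delta_{t,c}|\leq2hT$, the walkers of width at least $W_1$ contribute at least $-BT/W_1=-\Psi$ to $\Theta$. Every other walker $\alpha=(v,j,\kappa)$ has width $W\geq B2^{\kappa/4}$. Fix such a walker, and let $X$ and $Z$ be the sums of $X_c$ and $Z_c$ over its cells.

Let $P$ be the joint law of the noise, the adversary's randomness, the $\nu_t$, and the selections at the reached choices on every trial. Let $P_\alpha$ be their law when step 3 uses $y_{t,c}$ in place of $y'_{t,c}$ for the cells of $\alpha$. Under $P_\alpha$, the variables $\xi_{I,c}$ of these cells are independent of each other and of all balances. They are symmetric and bounded by $b$. So for $\eta>0$, Hoeffding's lemma gives
\[
\E_{P_\alpha}\exp(-\eta X-2\eta^2b^2Z)\leq1\,.
\]
We apply the Donsker--Varadhan inequality $\E_Pf\leq\KL(P\|P_\alpha)+\ln\E_{P_\alpha}\exp(f)$ with $\eta=1/(80Lb^2)$. It gives
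\begin{equation}\label{dv}
\E\left[X+\frac Z{40L}\right]\geq-80Lb^2\,\KL(P\|P_\alpha)\,.
\end{equation}

The two laws differ only in the selection at $v$, on trials where $\alpha$ is active, $\nu_t$ is the layer of $v$, and $v$ is reached. Given the past, the last two events occur together with probability $x_t(v)/(2h)$. At position $i$, the two selection probabilities $p'$ and $p''$ satisfy $|p'-p''|\leq m_iB/W$ and $p''(1-p'')\geq m_i/4$. Their divergence is therefore at most
\[
\frac{(p'-p'')^2}{p''(1-p'')}\leq\frac{2B^2}{W^2}\,.
\]
The sum of $x_t(v)$ over epoch $\kappa$ is at most $2^{\kappa+1}$. By the chain rule,
\[
\KL(P\|P_\alpha)\leq\frac{2^{\kappa+1}B^2}{W^2}\,\Pp[\alpha\text{ is ever active}]\,.
\]
We have $Lb^2\leq B^2$ and $2^\kappa B^4\leq W^4$. So by \eqref{dv}, $\alpha$ contributes at least $-40W\,\Pp[\alpha\text{ is ever active}]$ to $\Theta$. Sum over $\alpha$ and apply Lemma \ref{width}.
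\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Privacy and the running time are Lemmas \ref{privacy} and \ref{nohalt}. For the regret, note that $\sum_cW_cM_c=M$, $\sum_cV_c\leq hF$ and $\sum_cQ_c\leq4hT$. By Lemmas \ref{comparator}, \ref{learner} and \ref{profit}, the regret conditioned on $\mathcal E$ is at most
\[
\E\left[\frac32F-\frac M{80h}\right]+\frac{2T}{W_0}+1-\Theta\,.
\]
Since $\frac32\rho=\frac1{80h}$, \eqref{fees} and Lemma \ref{width} bound the expectation by $6K\bar U$. Also $T/W_0\leq\sqrt{AT}$. We apply Lemma \ref{information} and remove the conditioning. In case (a),
\[
R\leq6K\bar U+2\sqrt{AT}+2\in\Oh\big(L^7\sqrt{AT}+L^{12}A/\ep\big)\,.
\]
In case (b), using $A/\ep\leq2\Psi$,
\[
R\leq(6K+40)\bar U+2\sqrt{AT}+\Psi+2\in\Oh\big(L^7\sqrt{AT}+L^{14}\Psi\big)\,.\qedhere
\]
\end{proof}

\section{Analysis of the Lower Bounds}\label{applow}

This appendix proves Theorem \ref{lower}. It does not use the notation introduced for \alg. Fix a game as in that theorem and an $\ep$-differentially private algorithm.

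\begin{lemma}\label{group}
Fix $\sigma_1,\dots,\sigma_t$. Suppose that two sequences of environments give the same feedback against these strategies on all but $n$ of the first $t$ trials. Then the probabilities that the algorithm starts with $\sigma_1,\dots,\sigma_t$ under the two sequences differ by a factor of at most $\exp(\ep n)$.
\end{lemma}

\begin{proof}
The probability depends on the environments only through that feedback. So we may make the sequences equal outside the $n$ trials, and then apply privacy $n$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(a)]
By Theorem 5.1 of \cite{auer}, oblivious losses in $\{0,1\}$ force $R\geq\frac1{20}\min\{T,\sqrt{AT}\}$ even without privacy.

Now let $n:=\min\{T,\lfloor A/\ep\rfloor\}$ and let all losses be $1$. Some action $a$ is played at most $n/A$ times in expectation during the first $n$ trials. With probability at least $1/3$ it is played at most $1.5n/A\leq\min\{3n/4,1.5/\ep\}$ times. If we change the loss of $a$ to $0$ throughout, Lemma \ref{group} shows that this event keeps probability at least $\exp(-1.5)/3$. The realised regret is then at least $n/4$ on the event, and is never negative.
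\end{proof}

For part (b) we first find a regular structure inside an arbitrary tree.

\begin{lemma}\label{select}
For every $k\geq1$ there is a set $Z$ of $n\geq N_k/(4\log_2(2A))$ final actions, partitioned into $q\leq k$ classes, with the following properties. Here $D:=\max_{\sigma\in\cS}|Z\cap\sigma|$.
\begin{enumerate}
\item[(i)] The first class has size $D$, and every class has size between $D/2$ and $D$.
\item[(ii)] Every subset of a class is equal to $Z\cap\sigma$ for some $\sigma\in\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $N_k$ final actions that are covered by $k$ reduced strategies. Name one action of each infoset its \emph{default}. A uniformly random choice of defaults shows that we can leave a set $Z'$ of at least $N_k/2$ of our actions non-default.

Repeatedly remove from $Z'$ a largest subset that lies within one reduced strategy, and call it a class. Stop once at least half of $Z'$ is gone. Each class has more than $|Z'|/(2k)$ elements, so there are at most $k$ classes. Their sizes are non-increasing. Group them by the value of $\lfloor\log_2(\text{size})\rfloor$, and let $Z$ be the union of the group with the most elements. This gives the bound on $n$. When the first class of this group was chosen, all of $Z$ was still available. This gives (i).

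For (ii), start from a reduced strategy that contains the class. Replace each unwanted member of $Z$ by the default at its infoset, and use defaults below that. The replaced actions are final, so no other action is lost. No default lies in $Z$.
\end{proof}

Properties (i) and (ii) survive, with the same $D$, if we keep only an initial segment of the classes. They imply $n\leq qD\leq2n$. We now fix any $Z$ with these two properties.

\begin{lemma}\label{reach}
There is a distribution over the choice of a child infoset for every non-final action under which each $a\in Z$ is reachable with probability at least $1/D$.
\end{lemma}

\begin{proof}
For an infoset $v$, let $D(v)$ be the largest number of members of $Z$ in a reduced sub-strategy at $v$. At each non-final action independently, choose a child infoset $v'$ with probability proportional to $D(v')$, or arbitrarily if these numbers all vanish. The normalising sum is at most $D(v)$, where $v$ is the parent of the action. By induction from the root, every infoset $v$ is reachable with probability at least $D(v)/D$. The parent of a member of $Z$ has $D(v)\geq1$.
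\end{proof}

The adversary has two parameters, an integer $\tau\leq T$ and a number $\Delta\in(0,1]$. It cuts the trials into $m:=\lfloor T/\tau\rfloor$ \emph{phases} of length $\tau$. It draws independent uniform signs $\theta_{i,a}\in\{-1,1\}$ for $i\in[m]$ and $a\in Z$. For a trial $t$ in phase $i$, let $\cG_t$ be generated by $\sigma_1,\dots,\sigma_{t-1}$ and the signs of the earlier phases. Put
\[
\hat\theta_{t,a}:=\E[\theta_{i,a}\,|\,\cG_t]\,,\qquad\hat\theta^+_{t,a}:=\E[\theta_{i,a}\,|\,\cG_t,\sigma_t]\,.
\]
The adversary knows the algorithm, so these are defined by induction on $t$ together with the environments.

On trial $t$ it uses fresh randomness to make the choices of Lemma \ref{reach}. It then marks some of the reachable members of $Z$ as \emph{live}, thinning them at random so that each $a\in Z$ is live with probability exactly $1/D$. A live action $a$ gets gain $1$, that is loss $0$, when a fresh uniform variable $w_{t,a}\in[0,1]$ satisfies
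\[
w_{t,a}\leq\frac12+\frac\Delta8(\theta_{i,a}-\hat\theta_{t,a})\,,
\]
and gets gain $0$ otherwise. The threshold lies in $[1/4,3/4]$. Every other final action gets its gain from a fair coin, as do all final actions after the last phase. Given the signs and the past, the expected gain of $\sigma$ on a trial $t$ in phase $i$ is
\begin{equation}\label{mean}
\frac12+\frac\Delta{8D}\sum_{a\in Z\cap\sigma}(\theta_{i,a}-\hat\theta_{t,a})\,.
\end{equation}
Let $\eta_{i,a}:=\E[(\hat\theta^+_{t,a})^2]$, where $t$ is the last trial of phase $i$.

\begin{lemma}\label{hidden}
For every phase $i$,
\[
\sum_{a\in Z}\eta_{i,a}\leq\min\{\ep\Delta\tau/8,\ \Delta^2\tau/6\}\,.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\eta_{i,a}$ can only grow if we condition on more.

For the first bound, condition on the strategies up to the end of the phase and on all of the adversary's randomness except $\theta_{i,a}$. This fixes all of the $\hat\theta$ up to that time. The two values of $\theta_{i,a}$ thus give two fixed sequences of environments. The posterior odds of $\theta_{i,a}$ are the ratio of the probabilities of the observed strategies under these two sequences.

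Their feedback differs only on trials of the phase where $a\in\sigma_t$, $a$ is live, and $w_{t,a}$ falls between the two thresholds. Let $n_a$ be the number of these trials. By Lemma \ref{group}, the posterior mean of $\theta_{i,a}$ is at most $\tanh(\ep n_a/2)$ in absolute value. Hence $\eta_{i,a}\leq\ep\,\E[n_a]/2$. The thresholds are $\Delta/4$ apart, so
\[
\sum_a\E[n_a]=\sum_{t\text{ in phase }i}\E|Z\cap\sigma_t|\cdot\frac1D\cdot\frac\Delta4\leq\frac{\Delta\tau}4\,.
\]

For the second bound, condition instead on all of the other signs and on the strategies, transitions, live sets and feedback up to the end of the phase. Let $P_+$ and $P_-$ be the laws of these data given $\theta_{i,a}=1$ and $\theta_{i,a}=-1$. Since $(x-y)\ln(x/y)\geq2(x-y)^2/(x+y)$,
\[
\eta_{i,a}\leq\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\leq\frac{\KL(P_+\|P_-)+\KL(P_-\|P_+)}4\,.
\]
In the chain rule for either divergence, a trial contributes only if it lies in the phase, $a\in\sigma_t$ and $a$ is live. It then contributes at most $(\Delta/4)^2/(3/16)=\Delta^2/3$. So $\eta_{i,a}$ is at most $\Delta^2/6$ times the expected number of such trials. These numbers sum over $a$ to at most $\tau$.
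\end{proof}

\begin{lemma}\label{force}
Suppose that $8\sqrt{qT}\leq\tau\leq T$ and $\Delta\leq\max\{n/(2\ep\tau),\frac12\sqrt{n/\tau}\}$. Then $R\geq\Delta\sqrt{\tau T}/400$.
\end{lemma}

\begin{proof}
By Lemma \ref{hidden}, every phase has $\sum_a\eta_{i,a}\leq n/16$. We measure all total gains relative to $T/2$.

We start with the learner. We have
\[
\E[\ind{a\in\sigma_t}(\theta_{i,a}-\hat\theta_{t,a})]=\E[\ind{a\in\sigma_t}(\hat\theta^+_{t,a}-\hat\theta_{t,a})]\,.
\]
Within phase $i$, the differences on the right are the increments of a martingale that starts at $0$. Their second moments therefore sum to $\eta_{i,a}$. By \eqref{mean} and the Cauchy--Schwarz inequality, the learner's expected excess gain is at most
\begin{equation}\label{lgain}
m\cdot\frac\Delta{8D}\sqrt{\tau D}\sqrt{n/16}\leq\frac{\Delta m\sqrt{q\tau}}{32}\leq\frac{\Delta\tau\sqrt m}{256}\,.
\end{equation}
The last step uses $\tau\geq64qT/\tau\geq64qm$.

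We turn to the comparator. Let $f_a:=\ind{\sum_i\theta_{i,a}>0}$. Pick a class uniformly at random. By (ii) there is a $\sigma^*\in\cS$ that meets $Z$ in exactly the members of that class with $f_a=1$. It depends only on the signs and the class. So by \eqref{mean} its expected excess gain is
\begin{equation}\label{cgain}
\frac\Delta{8Dq}\sum_{a\in Z}\sum_{i\in[m]}\sum_{t\text{ in phase }i}\E[f_a(\theta_{i,a}-\hat\theta_{t,a})]\,.
\end{equation}

Fix $a$ and write the martingale expansion $f_a=\E f_a+\sum_id_i\theta_{i,a}$, where $d_i$ depends only on $\theta_{1,a},\dots,\theta_{i-1,a}$. Then $\sum_i\E d_i^2=\operatorname{Var}f_a\leq1/4$ and
\[
\sum_i\E d_i=\E\Big[f_a\sum_i\theta_{i,a}\Big]=\frac12\E\Big|\sum_i\theta_{i,a}\Big|\geq\frac12\sqrt{m/3}\,.
\]
The last step is H\"older's inequality, as the sum has second moment $m$ and fourth moment at most $3m^2$.

For $t$ in phase $i$, the signs of later phases are independent of everything so far, and those of earlier phases are $\cG_t$-measurable. Hence
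\[
\E[f_a(\theta_{i,a}-\hat\theta_{t,a})]=\E[d_i(1-\hat\theta_{t,a}^2)]\,.
\]
Also $\E\hat\theta_{t,a}^4\leq\eta_{i,a}$. We apply the Cauchy--Schwarz inequality across the phases, once for each of the $\tau$ positions within a phase. This shows that $a$ contributes at least
\[
\frac\tau2\left(\sqrt{m/3}-\sqrt{\textstyle\sum_i\eta_{i,a}}\right)
\]
to the triple sum in \eqref{cgain}. By concavity, $\sum_a\sqrt{\sum_i\eta_{i,a}}\leq n\sqrt m/4$. So \eqref{cgain} is at least
\[
\frac\Delta{8Dq}\cdot\frac{n\tau\sqrt m}8\geq\frac{\Delta\tau\sqrt m}{128}\,.
\]
Subtracting \eqref{lgain} and using $m\geq T/(2\tau)$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(b)]
Suppose first that $T<64$. Let every play end at a final action, and on the first trial make some final action $a$ reachable. Toss a fair coin to decide whether $a$ has loss $0$ and all other final actions have loss $1$, or the reverse. Let all later losses be $0$. Then $R\geq1/2$, which suffices.

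Now let $T\geq64$ and fix $k$. Apply Lemma \ref{select}, and keep only the first $\lfloor T/64\rfloor$ classes if there are more. Then $q\leq k$, $8\sqrt{qT}\leq T$ and
\[
n\geq\min\left\{\frac{N_k}{4\log_2(2A)},\ \frac T{128}\right\}.
\]
Lemma \ref{force} with $\tau=T$ and $\Delta=\min\{1,\frac12\sqrt{n/T}\}$ gives an adversary that forces
\begin{equation}\label{stat}
R\geq\min\{T,\sqrt{nT}\}/800\,.
\end{equation}
For $k=A$ this supplies the term $\sqrt{AT}$.

For the term $\Psi$, let $k$ attain the maximum in \eqref{psi}. If $n\geq T/128$ then \eqref{stat} is already of order $T$. So assume that $n\geq N_k/(4\log_2(2A))$. If $n/\ep\geq T$ then $\tau=T$ and $\Delta=1/2$ give $R\geq T/800$. Otherwise take
\[
\tau:=\left\lceil\max\{8\sqrt{qT},\,n/\ep\}\right\rceil\leq T\,,\qquad\Delta:=\frac n{2\ep\tau}\leq1\,.
\]
Since $\tau\leq2\max\{8\sqrt{kT},n/\ep\}$, Lemma \ref{force} gives
\[
R\geq\frac n{800\ep}\sqrt{\frac T\tau}\geq\frac1{3200}\min\left\{\sqrt{nT/\ep}\,,\ \frac n\ep\left(\frac Tk\right)^{1/4}\right\}\geq\frac\Psi{12800\log_2(2A)}\,.
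\]
The better of the two adversaries proves the theorem.
\end{proof}

\end{document}
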